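\documentclass{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\Sn}{\mathcal{S}^{n-1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof for an optimization problem on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Maurer's theorem that the mean geodesic distance to a
convex region of the sphere has exactly one minimizer. The proof covers all
four parts of his theorem, for general functions of the distance. Its main
step is that the objective decreases in the orders defined by the underlying
cone and by its dual. We also show that the concavity assumption in the last
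part of the theorem can be dropped.
\end{abstract}

\section{Introduction}

Write $\rho$ for the geodesic distance and $\sigma$ for the uniform
probability measure on the unit sphere $\Sn\subset\mathbb{R}^n$, $n\geq 2$.
Fix a closed convex cone $K\subset\mathbb{R}^n$ which has interior points and
is proper, that is, contained in a closed halfspace. For a continuous
$g:[0,\pi]\to\mathbb{R}$ put
\[
\psi(w)=\int_{K\cap\Sn}g(\rho(w,y))\,d\sigma(y),\qquad w\in\Sn .
\]
Maurer \cite[Theorem 3]{Maurer} located the local minimizers of $\psi$ for
increasing $g$, and proved uniqueness under convexity assumptions which allow
$g(t)=t$. We know of no other proof of his theorem.

Our proof rests on one observation: $\psi(v)<\psi(w)$ whenever $v-w$ is an
interior point of $K$ or a nonzero point of the dual cone $\hat K$. The reason
is that the reflection exchanging $v$ and $w$ moves points parallel to $v-w$,
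and $K+K\subseteq K$. It follows in a single step that every local minimizer
lies in $P=K\cap\hat K$ or in the \emph{interior} of $-P$. This is sharper
than the localization to $\hat K\cup(-\hat K)$ in \cite{Maurer}, and it makes
the rest easy. Midpoints of arcs in $P$ belong to the domain of integration,
so strict convexity can be checked at one point of the integrand. The boundary
of $-P$ is already excluded, so concavity rules out the remaining local minima
without any differentiation.

The use of a reflection in a hyperplane passing close to $w$, followed by a
midpoint inequality, is due to Maurer. What we remove is his quantitative
separation lemma, the interior estimate and connectedness argument built on
it, the discussion of equality in the triangle inequality (which needs
$n\geq3$), and the appeal to the gradient of $\psi$.

Related problems have been studied for finite sets on the sphere, with
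$g(t)=t$ in \cite{Aly,Drezner} and with the aim of defining a centroid in
\cite{Buss,Galperin}, and for measures supported in small Riemannian balls in
\cite{Afsari}. The convexity of $\rho(\cdot,y)$ within distance $\pi/2$ of $y$
is classical; see for example \cite{Drezner}. Comparison by reflection is also
standard, both on the sphere \cite{Baernstein} and for locating centers of
Euclidean bodies \cite{Brasco,OHara,Sakata}. In particular, cancelling an
integral over the symmetric part of a body, as we do below, appears in
\cite[Proposition 2.3]{Brasco} and \cite[Proposition 2.15]{Sakata}. Our proofs
use no result from any of these papers.

\section{Optimal halfspace learning}

We recall the application given in \cite{Maurer}; it is not needed in
Section 3. A target $u$ and inputs $\mathbf{x}=(x_1,\dots,x_m)$, $m\geq1$, are
drawn independently from $\sigma$. From $\mathbf{x}$ and the labels
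$y_i=\sign\ip{u}{x_i}$, a learning rule computes a unit vector
$f(\mathbf{x},\mathbf{y})$. The halfspaces with normals $u$ and
$f(\mathbf{x},\mathbf{y})$ disagree on a fresh uniform input with probability
$\rho(f(\mathbf{x},\mathbf{y}),u)/\pi$. Up to a null set, the targets which
produce the labels $\mathbf{y}$ are the unit vectors of the proper cone
\[
K(\mathbf{x},\mathbf{y})=\{u\in\mathbb{R}^n:y_i\ip{u}{x_i}\geq0
\text{ for all }i\}.
\]
The expected error of the rule is therefore
\[
\frac1\pi\,\mathbb{E}_{\mathbf{x}}\sum_{\mathbf{y}\in\{-1,1\}^m}
\int_{K(\mathbf{x},\mathbf{y})\cap\Sn}
\rho(f(\mathbf{x},\mathbf{y}),u)\,d\sigma(u).
\]
Cones without interior contribute nothing. For each of the others,
Theorem \ref{main} with $g(t)=t$ gives exactly one best value of
$f(\mathbf{x},\mathbf{y})$, so the optimal rule is determined almost
everywhere. Its output lies in $K(\mathbf{x},\mathbf{y})$ and in the dual
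cone, which consists of the nonnegative combinations of the vectors $y_ix_i$.

\section{Proof of the main result}

\begin{notation}
For $A\subseteq\mathbb{R}^n$ let $A_1=A\cap\Sn$. We set
\[
\hat K=\{x:\ip{x}{y}\geq0\text{ for all }y\in K\},\qquad P=K\cap\hat K .
\]
The letter $C$ stands for either of the sets $\inte K$ and
$\hat K\setminus\{0\}$, so that its closure $\overline C$ is $K$ or $\hat K$
respectively. As in the proofs of \cite{Maurer}, ``increasing'' means strictly
increasing on $[0,\pi]$.
\end{notation}

We need three elementary facts about cones.

\begin{enumerate}
\item[(a)] $0\notin C$, and $C$ contains the segment $[a,b)$ whenever $a\in C$
and $b\in\overline C$. For $\inte K$ this holds because $K$ is proper and
convex. For $\hat K\setminus\{0\}$ it holds because this is the part of
$\hat K$ where the inner product with a fixed interior point of $K$ is
positive.

\item[(b)] Every nonempty relatively open subset of $K_1$ has positive
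measure, because it meets $\inte K$.

\item[(c)] The dual cone of $\hat K$ is $K$. Indeed, if $w\notin K$ and $q$ is
the point of $K$ nearest to $w$, then $q-w\in\hat K$ and
$\ip{q-w}{w}=-\|q-w\|^2<0$.
\end{enumerate}

\begin{lemma}\label{lem}
Let $g$ be increasing and let $v,w\in\Sn$ be distinct.

(i) If $v-w\in C$, then $\psi(v)<\psi(w)$.

(ii) If $g$ is convex on $[0,\pi/2]$ and $v,w\in P$, then the midpoint
$p=(v+w)/\|v+w\|$ satisfies $2\psi(p)<\psi(v)+\psi(w)$.
\end{lemma}

\begin{proof}
(i) Put $z=v-w$. The reflection $Vy=y-2\ip{y}{z}z/\|z\|^2$ exchanges $v$ and
$w$. The function $D(y)=g(\rho(w,y))-g(\rho(v,y))$ has the sign of $\ip{y}{z}$
and satisfies $D\circ V=-D$. Its integral over the $V$-invariant set
$K_1\cap VK_1$ thus vanishes, and
\[
\psi(w)-\psi(v)=\int_E D\,d\sigma,\qquad E=\{y\in K_1:Vy\notin K\}.
\]
If $y\in K$ and $\ip{y}{z}\leq0$, then $Vy=y+tz$ with $t\geq0$. This point is
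in $K$, since either $z\in K$, or $z\in\hat K$ and $t=0$. Hence $D>0$ on $E$.
If $E$ were empty, the involution $V$ would preserve $K$ and therefore $C$, so
$C$ would contain both $z$ and $Vz=-z$, contrary to (a). By (b),
$\sigma(E)>0$.

(ii) For $y\in K_1$ the distances $\alpha=\rho(v,y)$, $\beta=\rho(w,y)$ and
$\delta=\rho(v,w)$ are at most $\pi/2$, and $|\alpha-\beta|\leq\delta$. So
\[
\cos\rho(p,y)=\frac{\cos\alpha+\cos\beta}{2\cos\frac\delta2}
=\cos\frac{\alpha+\beta}{2}\cdot
\frac{\cos\frac{\alpha-\beta}{2}}{\cos\frac\delta2}
\geq\cos\frac{\alpha+\beta}{2}.
\]
Thus $\rho(p,y)\leq(\alpha+\beta)/2$, and the assumptions on $g$ give
\[
2g(\rho(p,y))\leq g(\rho(v,y))+g(\rho(w,y)).
\]
At the point $y=p$ of $K_1$ this is strict, as $g(0)<g(\delta/2)$. By
continuity and (b) it is strict on a subset of $K_1$ of positive measure. Now
integrate over $K_1$.
\end{proof}

\begin{theorem}[Maurer]\label{main}
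Let $K$, $g$ and $\psi$ be as in the introduction.

(i) $\psi$ has a global minimizer.

(ii) For increasing $g$, all local minimizers belong to
$\hat K\cup(-\hat K)$ and all global minimizers belong to $K\cap\hat K$.

(iii) If in addition $g$ is convex on $[0,\pi/2]$, there is exactly one global
minimizer, and it is the only local minimizer outside $-\hat K$.

(iv) If furthermore $g$ is concave on $[\pi/2,\pi]$, it is the only local
minimizer on $\Sn$.
\end{theorem}

\begin{proof}
(i) $\psi$ is a continuous function on a compact set.

(ii) Let $w$ be a local minimizer. We claim that $\ip{w}{\cdot}$ is either
nonnegative throughout $\overline C$ or negative throughout
$\overline C\setminus\{0\}$. Otherwise there are $a\in C$ and
$b\in\overline C\setminus\{0\}$ with $\ip{w}{a}<0\leq\ip{w}{b}$. Let $z_0$ be
the point of $(a,b]$ orthogonal to $w$. By (a), $z_0\neq0$ and
$[a,z_0)\subseteq C$. For $z\in[a,z_0)$ the unit vector
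\[
v=w-2\ip{w}{z}z/\|z\|^2
\]
has $v-w\in C$, so $\psi(v)<\psi(w)$ by Lemma \ref{lem}(i). Since $v\to w$ as
$z\to z_0$, this is a contradiction.

For $\overline C=K$ the claim gives $w\in\hat K$ or $-w\in\inte\hat K$,
because negativity on the compact set $K_1$ is an open condition on $w$. For
$\overline C=\hat K$ it likewise gives $w\in K$ or $-w\in\inte K$, by (c). A
unit vector in $K$ cannot have its negative in $\hat K$, so
\begin{equation}\label{loc}
w\in P\qquad\text{or}\qquad -w\in\inte P .
\end{equation}
In the second case Lemma \ref{lem}(i) gives $\psi(-w)<\psi(w)$, so $w$ is not
a global minimizer.

(iii) By (\ref{loc}), the local minimizers outside $-\hat K$ are exactly those
in $P$, and by (ii) they include all global minimizers. If there were two of
them, the shorter arc between them would lie in $P$. By Lemma \ref{lem}(ii)
and continuity, $\psi$ would be a strictly convex function of arc length on
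this arc. Such a function cannot have a local minimum at both ends.

(iv) The function $\tilde g(t)=-g(\pi-t)$ is increasing, it is convex on
$[0,\pi/2]$, and the corresponding integral is $\tilde\psi(x)=-\psi(-x)$. In
the second case of (\ref{loc}), $-w$ would be a local maximizer of
$\tilde\psi$ and the midpoint of arbitrarily short arcs in $P_1$. This
contradicts Lemma \ref{lem}(ii) for $\tilde g$. So all local minimizers lie in
$P$, and (iii) applies.
\end{proof}

\bigskip

The proof of Maurer's theorem is now complete. Replacing the last paragraph by
an averaging argument gives a stronger statement, which we have not seen
elsewhere.

\begin{theorem}\label{extra}
For every continuous increasing $g$, all local minimizers of $\psi$ lie in
$K\cap\hat K$. Consequently Theorem \ref{main}(iv) holds without the concavity
assumption.
\end{theorem}

\begin{proof}
By (\ref{loc}) it suffices to show that $w\in\Sn$ is not a local minimizer
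when $p=-w\in\inte P$. For $0<r\leq\pi/2$ let $B_r$ be the closed cap with
center $p$ and radius $r$. It is exactly the set where
$g(\rho(w,\cdot))\geq g(\pi-r)$. If $V$ is the reflection exchanging $w$ with
another unit vector $v$, then $VB_r$ is a cap with the same radius and a
different center. Hence
\[
\int_{B_r}g(\rho(v,y))\,d\sigma(y)=\int_{VB_r}g(\rho(w,y))\,d\sigma(y)
<\int_{B_r}g(\rho(w,y))\,d\sigma(y).
\]
Let $v$ be uniformly distributed on a cap of radius $\epsilon>0$ about $w$,
and put
\[
F(y)=g(\rho(w,y))-\mathbb{E}_v\,g(\rho(v,y)).
\]
Then $\int_{B_r}F\,d\sigma>0$ for all $r$ as above, and by symmetry $F(y)$
depends only on $\rho(p,y)$.

Use polar coordinates $y=p\cos r+\theta\sin r$, with $\theta$ uniform on the
unit sphere of $p^\perp$. As $K$ is closed and convex and $p\in\inte P$, the
set $K_1$ is given by $0\leq r\leq R(\theta)$, where $R$ is upper
semicontinuous and $0<R\leq\pi/2$. Since $F$ does not depend on $\theta$,
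\[
\psi(w)-\mathbb{E}_v\,\psi(v)=\int_{K_1}F\,d\sigma
=\mathbb{E}_\theta\int_{B_{R(\theta)}}F\,d\sigma>0 .
\]
So for every $\epsilon>0$ some $v$ within distance $\epsilon$ of $w$ has
$\psi(v)<\psi(w)$.
\end{proof}

\bigskip

\textbf{Remark.} The choice $g(t)=t$ satisfies all the assumptions of
Theorem \ref{main}. The powers $g(t)=t^s$ with $s>1$, including the centroid
case $s=2$, violate the concavity assumption in (iv). Theorem \ref{extra}
shows that for these too $\psi$ has only one local minimizer on the whole
sphere.

\end{document}
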